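# Paying for Categories Only When They Switch: Near-Optimal Regret for Mixed Input Population Based Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Population based bandits tune hyperparameters during a single training run with $B$ parallel agents. For inputs with $C$ categories and a drifting continuous part, Parker-Holder et al. (2021) state a regret bound in which each of $V$ change points costs about $\sqrt{CT/B}$ over $T$ rounds. We give an algorithm which, for every $B\ge2$ and block length $N$, has expected regret
$$\tilde O\Big(\big((V+1)C+T/N\big)\big(1+\sqrt{N(1+\gamma_{NB})/B}\big)+TN\omega\Big),$$
where $\gamma$ is the information gain of one category and $\omega$ is the drift rate. The cost of a change point does not depend on $T$, and the cost of tracking the drift depends on $C$ only through logarithms. We prove matching lower bounds, up to logarithms, for piecewise stationary Gaussian process rewards and for Matérn rewards with a variation budget. The first also shows that the earlier bound cannot hold as stated for all horizons.

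## 1 Introduction

Population Based Training [1] trains several agents at once and revises their hyperparameters as training proceeds. Population Based Bandits (PB2, [2]) treats each revision as a round of a time-varying Gaussian process (GP) bandit. Parker-Holder, Nguyen, Desai and Roberts [3] added categorical variables. Their algorithm, PB2-Mult, chooses categories with a variant of EXP3 and keeps one GP for each. Their main theorem states that, for $V\ll\sqrt T$ change points and any block length $N$,
$$\mathbb E[R_{TB}]=\tilde O\left((V+1)\sqrt{\frac{CT}{B}}+T\sqrt{\frac{\gamma_{NB}}{NB}+(NB)^2\omega}\right).\tag{1}$$
Here we have replaced the number of rounds spent on the optimal category by $T$.

The difficulty in this problem is that the value of a category is known only after its continuous variables have been optimized, and drift keeps undoing that work. Tracking all categories multiplies the information gain, and hence the drift term, by a power of $C$. Tracking only the apparent best category leaves the learner unable to notice a better one. We show that a population can avoid both costs.

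| Algorithm | Categorical term | Drift term |
|---|---|---|
| PB2-Mult, as stated in [3] | $(V+1)\sqrt{CT/B}$ | $T\omega^{1/6}$ |
| TV-GP-UCB on the mixed space (one agent) [5] | included in the drift term | $\mathrm{poly}(C)\,T\omega^{1/4}$ |
| This work ($B\ge2$) | $\sqrt{(V+1)CT/B}+(V+1)C$ | $T(\omega/B)^{1/3}+T\sqrt\omega$ |

*Table 1: Regret over long horizons for the squared exponential kernel, without logarithms.*

The paper makes two contributions.

**Upper bound.** We introduce PB2-Rank, whose regret separates the two time scales: $C$ multiplies the number of change points and not the number of blocks (Theorem 2). A variant achieves this for all $N$ at once, without knowing $\omega$ or $V$ (Theorem 3).

**Lower bounds.** In the GP model without drift, our bound is optimal up to logarithms in $V$, $C$, $B$, $T$ and the information gain, and (1) fails for some horizons (Theorem 4). For Matérn rewards with both switches and drift, we determine the minimax regret up to logarithms (Theorem 5). Both results concern populations too small to cover the continuous domain in one round.

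## 2 Related Work

Selecting categories by a bandit and continuous values by a GP goes back to CoCaBO [6], on which [3] builds. BG-PBT [7] instead uses a single GP on the mixed space. The drift model is due to Bogunovic et al. [4], who proved regret $\tilde O(\omega^{1/6})$ per round for the squared exponential kernel. Mandl and Kekkonen [5] improved this to $\tilde O(\omega^{1/4})$, and removed the horizon from the logarithms by using local confidence events, as we also do. For one agent and one category, the Matérn rate under a variation budget was settled by Cai and Scarlett [8] and Iwazaki and Takeno [9]. These analyses of drift do not distinguish a slowly changing category from a quickly changing continuous optimum.

Our agents divide into explorers and exploiters, as in decoupled bandits [10, 11]. Bhaskara et al. [12] discovered that the better of two independent draws can pay for the instability of an online learner. See [13, 14] for other results on maximum rewards over finitely many arms. We use their idea at both levels of our algorithm. Corralling [15] combines bandit algorithms, but a rarely selected base algorithm then learns slowly, which is the cost we need to avoid.

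We also borrow mirror descent with unequal learning rates [16], importance weighted kernel estimates [17], and maximum variance designs [18]. Tests at randomly chosen precision are familiar from non-stationary bandits [19], and our lower bounds follow the bump constructions of [20, 21]. The new ingredient is a random ranking that sets both the sampling effort of each category and the threshold at which it is tested.

## 3 Population Based Bandits with Mixed Inputs

### 3.1 Protocol and regret

Let $\mathcal D\subset[0,1]^d$ be compact and convex. In round $t$, each agent $b\in[B]$ chooses $z_t^b=(c_t^b,x_t^b)\in[C]\times\mathcal D$. It then observes $y_t^b=f_t(z_t^b)+\epsilon_t^b$, with independent $\mathcal N(0,\sigma^2)$ noise. The functions $f_t$ do not depend on the agents' choices. As in [2, Theorem 2], the population is credited with its best value in each round:
$$Y_t=\max_b f_t(z_t^b),\qquad R_{TB}=\sum_{t=1}^T\Big(\max_{c,x}f_t(c,x)-Y_t\Big).$$
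The regret against a *category schedule* $(c_t)$ is $\sum_t(\max_xf_t(c_t,x)-Y_t)$. A schedule may depend on all of $f_1,\dots,f_T$. Thus $R_{TB}$ is the regret against the optimal categories $(c_t^*)$, with ties broken by a fixed rule.

For a kernel $k$ on $\mathcal D$ with $k(x,x)\le1$, let
$$\gamma_n=\max_{x_1,\dots,x_n\in\mathcal D}\tfrac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big).$$
Using noise variance $\sigma^2$ in this definition changes it by a factor of at most $\max\{\sigma^2,\sigma^{-2}\}$. We have $\gamma_n=O(\ln^{d+1}n)$ for the squared exponential kernel [22], and $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ for the Matérn kernel with $\nu>1/2$ [23, 24]. The notation $\tilde O$ hides logarithms, and constants depending on $d$, $\sigma$ and the parameters of a named kernel.

### 3.2 The time-varying GP model

Let $g_1,g_2,\dots$ be independent copies of a centered GP on $[C]\times\mathcal D$ whose restriction to each category has kernel $k$. The categories may be correlated. Set $f_1=g_1$ and
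$$f_t=\sqrt{1-\omega}\,f_{t-1}+\sqrt\omega\,g_t,$$
except at an unknown fixed set of *restarts*, where $f_t=g_t$. As in [3], sample paths are continuously differentiable, and for some $a_0,b_0\ge1$,
$$\Pr\big(\sup_x|\partial_jg_1(c,x)|\ge y\big)\le a_0e^{-(y/b_0)^2}\qquad\text{for all }c,\ j,\ y\ge0.$$

A *change point* of a schedule is a round $t\ge2$ that is a restart or has $c_t\ne c_{t-1}$. We write $V$ for a bound on their expected number. This includes the setting of [3], where the optimal category is constant between at most $V$ changes.

## 4 Selecting Categorical and Continuous Variables at Two Time Scales

Time is divided into blocks of $N$ rounds. We first describe the rule that acts on categories between blocks, and then the explore step within a block.

Both use the same update. Given a finite set, rates $\eta_z>0$ and a shift $\alpha\in(0,1]$, define
$$D(u,p)=\sum_z\frac1{\eta_z}\Big[(u_z+\alpha)\ln\frac{u_z+\alpha}{p_z+\alpha}-u_z+p_z\Big].$$
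A *mirror step* with gain $g$ replaces the probability vector $p$ by the probability vector $u$ maximizing $\langle u,g\rangle-D(u,p)$.

### 4.1 Voting with random ranks

Suppose that category $c$ has an unknown value $a_s(c)$ in block $s$, fixed in advance. Let $\tau>0$ be a precision parameter.

**Algorithm 1: RankVote.** Start with $w$ uniform on $[C]$. In each block $s$:

1. Independently draw two *leaders* $A,A'\sim w$ and a uniform permutation $\pi$ of $[C]$.
2. Set the rank $r_c=1$ for the leaders and $r_c=\pi(c)$ for the other categories.
3. Play the block, earning a payoff $W_s$ and receiving estimates $\hat a_s(c)$.
4. Form the votes $\xi_c=\xi_c^+-\xi_c^-$, where
$$\xi_c^+=\mathbf 1\{\hat a_s(c)-\hat a_s(A)\ge38\pi(c)\tau\},\qquad \xi_c^-=\mathbf 1\{\hat a_s(c)-\hat a_s(A)\le-42\pi(c)\tau\}.$$
5. Update $w$ by a mirror step with gain $\xi$, rates $1/10$ and shift $C^{-2}$.

Call block $s$ *accurate* if the following hold conditionally on the past and on $(A,A',\pi)$:

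* **(A1)** $\mathbb EW_s\ge\max\{a_s(A)-\tau,\ a_s(A')-\tau,\ \max_ca_s(c)-C\tau\}$.
* **(A2)** With probability at least $1-1/C$, every $c$ has $|\hat a_s(c)-a_s(c)|\le r_c\tau$.

**Theorem 1.** *Over any $S$ consecutive accurate blocks, and for any category $c$,*
$$\mathbb E\sum_s\big(a_s(c)-W_s\big)\le241\,\tau S+1200\,\tau C\ln(3C^2).$$

A typical category is measured only to precision of order $C\tau$, yet the cost per block is of order $\tau$. The reason is that a gap $G$ with $\tau\ll G\ll C\tau$ crosses the random threshold with probability proportional to $G$. The bias that remains is paid for by having two leaders.

### 4.2 The explore step

The inputs are $N$, a finite grid $X\subset\mathcal D$ and a positive scale $F\ge\sigma$. Put $Z=[C]\times X$, $n=NB$, and
$$\Gamma=\max\Big\{1,\frac{2\gamma_n}{\ln2}\Big\},\qquad L=\ln(3NC^2|X|),\qquad v=\frac{9(3+\ln C)\Gamma}{B},$$
$$\eta=\frac1{8+v+\sqrt{Nv}},\qquad \tau=\frac{11L}{\eta}.$$

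Choose vectors $\phi(x)\in\mathbb R^{|X|}$ with $\phi(x)^\top\phi(x')=k(x,x')$ on $X$. Start from $\Lambda_0=I$. For $j=1,\dots,n$, let $\bar x_j\in X$ maximize $\phi(x)^\top\Lambda_{j-1}^{-1}\phi(x)$, and set $\Lambda_j=\Lambda_{j-1}+\phi(\bar x_j)\phi(\bar x_j)^\top$. Write $\Lambda=\Lambda_n$ and
$$\ell(x,x')=n\,\phi(x)^\top\Lambda^{-1}\phi(x').$$

One agent is an *exploiter* if $B=2$, and two are if $B\ge3$. The other $m\ge B/3$ agents are *explorers*.

**Algorithm 2: PB2-Rank, one block.**

1. Obtain the leaders and ranks from RankVote. Let $q_c\propto1/r_c$, and let $p$ be uniform on $\{A\}\times X$.
2. In each of the $N$ rounds:
   * Each exploiter independently plays a point drawn from $p$.
   * Each explorer independently plays $(c,\bar x_j)$, with $c\sim q$ and $j$ uniform on $[n]$.
   * For all $(c,x)\in Z$, compute
$$\hat f_t(c,x)=\frac1{mF}\sum_{\text{explorers }b}\frac{\mathbf 1\{c_t^b=c\}}{q_c}\,\ell(x,x_t^b)\,y_t^b.$$
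   * Update $p$ by a mirror step on $Z$ with gain $\hat f_t$, rates $\eta_{(c,x)}=\eta/r_c$ and shift $1/(N|Z|)$.
3. Return $\hat a_s(c)=\max_{x\in X}\sum_t\hat f_t(c,x)$, summing over the block.

Since $\sum_c1/r_c\le3+\ln C$, monitoring every category costs only a logarithmic factor in samples.

### 4.3 Main theoretical results

In the GP model, let $X$ be an $\ell_\infty$ net of $\mathcal D$ with radius $h=1/(CNda_0b_0)$ and at most $\lceil1/h\rceil^d$ points. Let $F=\max\{\sigma,4\sqrt L\}$. Then $L=O(d\ln(2CNda_0b_0))$, and none of the parameters involves $T$ or $V$.

**Theorem 2.** *There is a universal constant $\kappa$ such that, in the GP model, for all $B\ge2$ and $N,T\ge1$, PB2-Rank satisfies*
$$\mathbb E[R_{TB}]\le\kappa(1+\sigma)L^{7/2}\left[\Big((V+1)C+\frac TN\Big)\Big(1+\sqrt{\frac{N\Gamma}B}\Big)+TN\omega\right],\tag{2}$$
*where $V$ refers to the optimal schedule. Against any other schedule with at most $V$ expected change points, the same bound holds with $T\sqrt{N\omega}$ in place of $TN\omega$.*

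Once $T\ge(V+1)CN$, the bound is $\tilde O\big(T\sqrt{\Gamma/(NB)}+T/N+TN\omega\big)$, with no categorical term. To compare it with (1) at block length $N_0$, take $N=N_0B$ and use $\gamma_{NB}\le B\gamma_N$. For $T\ge(V+1)CN$ and $\gamma_N\ge1$, all of (2) is then at most the second term of (1), up to logarithms. The number of change points may grow linearly with $T$.

**Theorem 3.** *For $B\ge2$ there is an algorithm that knows $T$, but not $\omega$ or $V$, and satisfies Theorem 2 for every $N\in[T]$ simultaneously. Here $L$ is evaluated at $N=T$, and the bound has an extra factor $O(\ln^2(2T))$.*

The last row of Table 1 follows by taking
$$N=\Big\lceil\min\Big\{\frac T{(V+1)C},\ \max\{\omega^{-1/2},(\omega^2B)^{-1/3}\}\Big\}\Big\rceil.$$

At short horizons, (2) contains the product of $C$ and the information gain, which (1) does not. This is unavoidable.

**Theorem 4.** *Let $\mathcal D=[0,1]$, $\sigma=1$ and $\omega=0$. Let the integers $B\ge2$, $V\ge0$ and $M\ge4B$ satisfy $TB\ge(V+1)CM$. There is an instance of the GP model with at most $V$ change points, $\gamma_n\le\frac M2\ln(1+n)$ and $a_0,b_0=O(M)$, on which every algorithm has*
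$$\mathbb E[R_{TB}]\ge\frac{\kappa'}{\ln(CM)}\sqrt{\frac{(V+1)CMT}{B}}$$
*for a universal $\kappa'>0$. Theorem 2 matches this up to logarithms.*

For $V=0$, $B=2$, $C=M$ and $T=M^2$, the regret is therefore $\Omega(T/\ln T)$. The theorem of [3] would give $\tilde O(T^{3/4})$. Its failure probability does not rescue it, since that can be set to $T^{-4}$ at logarithmic cost. The proof in [3] charges for continuous search only in the optimal category, which it assumes has been identified.

Our guarantee also applies to deterministic rewards. Let $k$ be a Matérn kernel on $[0,1]^d$ with $\nu>1/2$. Let $\mathcal F(V,P)$ consist of the sequences for which every $f_t(c,\cdot)$ has RKHS norm at most one, and $[T]$ splits into at most $V+1$ intervals such that:

* each interval has a category that is optimal throughout it;
* the sum of $\|f_{t+1}-f_t\|_\infty$ over consecutive rounds in a common interval is at most $P$.

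**Theorem 5.** *Fix $\sigma>0$ and let*
$$\varepsilon=\max\left\{\Big(\frac{(V+1)C}{TB}\Big)^{\frac\nu{2\nu+d}},\ \Big(\frac P{TB}\Big)^{\frac\nu{3\nu+d}}\right\}.$$
*If $2\le B\le\varepsilon^{-d/\nu}/4$, the minimax expected regret over $\mathcal F(V,P)$ is $\Omega(T\varepsilon)$ and $\tilde O(T\varepsilon)$. The upper bound needs no knowledge of $V$ or $P$.*

In particular, drift costs the same with $C$ categories as with one, up to logarithms.

### 4.4 Discussion

Part of the appendix of [3] places the maximum over agents outside the sum over rounds, which gives a larger regret. Our lower bounds apply to that version as well. So does Theorem 2, after replacing $v$ by $\max\{v,2\}$ in the algorithm and $\Gamma/B$ by $1+\Gamma/B$ in the bound. Indeed, when $v\ge2$ our proof uses the rewards of only one exploiter.

Our upper bounds hold in expectation, require two agents, and carry more logarithmic factors than (1). We do not claim that the exponent of $\omega$ in the GP model is optimal. The grid is exponential in $d$, and we have not tested the algorithm empirically.

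## 5 Conclusion and Future Work

A population can track a drifting continuous optimum at essentially the price of one category, and pay for all $C$ categories only at the start and at change points. It remains open whether a single agent can do the same. It would also be useful to obtain this separation with a grid-free optimizer inside each block.

## Appendix A: Theoretical Results

We write $y_\pm=\max\{\pm y,0\}$ and $\Phi(y)=e^y-1-y$. Note that $\Phi(y)\le y^2$ for $|y|\le1$. The arguments remain valid if the grid is refined or if $v$ or $L$ is increased, with the other parameters defined by the same formulas.

### A.1 The mirror step and RankVote

**Lemma 6.** *Let $p^+$ be obtained from $p$ by a mirror step with gain $g$. For every coordinate $z$ and every $\beta\in\mathbb R$,*
$$g_z-\langle p,g\rangle\le D(e_z,p)-D(e_z,p^+)+\sum_{z'}\frac{p_{z'}+\alpha}{\eta_{z'}}\Phi\big(\eta_{z'}(g_{z'}-\beta)\big),\tag{3}$$
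$$0\le D(e_z,p)\le\frac{2\ln(1+1/\alpha)}{\eta_z}+\sum_{z'}\frac{p_{z'}}{\eta_{z'}}.\tag{4}$$

*Proof.* $D$ is the Bregman divergence of $\sum_z\eta_z^{-1}(p_z+\alpha)\ln(p_z+\alpha)$. First-order optimality and the three-point identity give
$$\langle e_z-p^+,g\rangle\le D(e_z,p)-D(e_z,p^+)-D(p^+,p).$$
Add $\langle p^+-p,g\rangle=\langle p^+-p,g-\beta\mathbf 1\rangle$ to both sides. Then maximize $\langle p^+-p,g-\beta\mathbf 1\rangle-D(p^+,p)$ separately over each $p^+_{z'}>-\alpha$. The maximizer has $p^+_{z'}+\alpha=(p_{z'}+\alpha)e^{\eta_{z'}(g_{z'}-\beta)}$, which gives (3). For (4), the logarithmic terms with $z'\ne z$ are nonpositive. ∎

**Proof of Theorem 1.** Fix an accurate block, condition on the past and drop the index $s$. Let $U=40C\tau$, let $\chi$ denote clipping to $[-U,U]$, and put $G_i=a(i)-a(A)$ for $i\in[C]$.

*Step 1: the expected votes.* On the event in (A2), $\hat a(i)-\hat a(A)$ is within $(r_i+1)\tau\le2\pi(i)\tau$ of $G_i$. Therefore
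$$\mathbf 1\{G_i\ge40\pi(i)\tau\}\le\xi_i^+\le\mathbf 1\{G_i\ge36\pi(i)\tau\},$$
$$\mathbf 1\{-G_i\ge44\pi(i)\tau\}\le\xi_i^-\le\mathbf 1\{-G_i\ge40\pi(i)\tau\}.$$
Given the leaders, $\pi(i)$ is uniform on $[C]$. So for any real $G$ and $j>0$,
$$U\Pr\big(G\ge j\pi(i)\tau\big)=40\tau\min\{\lfloor G_+/(j\tau)\rfloor,C\}.$$
The rounding contributes at most $40\tau$, and the failure of the event in (A2) at most $U/C=40\tau$. Hence
$$\chi(G_i)_+-80\tau\le U\,\mathbb E[\xi_i^+\mid A,A']\le\tfrac{10}9\chi(G_i)_++40\tau,$$
$$\tfrac{10}{11}\chi(G_i)_--80\tau\le U\,\mathbb E[\xi_i^-\mid A,A']\le\chi(G_i)_-+40\tau.$$
In particular,
$$\mathbb E\chi(G_c)\le U\,\mathbb E\xi_c+120\tau.\tag{5}$$

*Step 2: the update.* The leaders are independent draws from $w$. By symmetry,
$$Q:=\mathbb E\chi(G_{A'})_+=\sum_iw_i\,\mathbb E\chi(G_i)_+=\sum_iw_i\,\mathbb E\chi(G_i)_-.$$
Let $\delta=D(e_c,w)-D(e_c,w^+)$. Since $\xi_i^2=\xi_i^++\xi_i^-$, inequality (3) with $\beta=0$ gives
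$$\xi_c\le\delta+\tfrac{11}{10}\langle w,\xi^+\rangle-\tfrac9{10}\langle w,\xi^-\rangle+\tfrac1{10C}.$$
By Step 1,
$$U\,\mathbb E\xi_c\le U\,\mathbb E\delta+\big(\tfrac{11}9-\tfrac9{11}\big)Q+(44+72+4)\tau\le U\,\mathbb E\delta+\tfrac12Q+120\tau.\tag{6}$$

*Step 3: the second leader.* We claim that
$$a(c)-\mathbb E[W\mid A,A']\le\chi(G_c)-\tfrac12\chi(G_{A'})_++\tau.\tag{7}$$
If $G_c\le U$, then $G_c\le\chi(G_c)$, and (A1) bounds the left side by $G_c-(G_{A'})_++\tau$. If $G_c>U$, the right side is at least $U/2$, and (A1) bounds the left side by $C\tau$.

Combining (5), (6) and (7) cancels $Q$ and gives $\mathbb E[a(c)-W]\le U\,\mathbb E\delta+241\tau$. The terms $\delta$ telescope over consecutive blocks. By (4), every $w$ has $D(e_c,w)\le20\ln(1+C^2)+10\le30\ln(3C^2)$, which completes the proof. ∎

### A.2 The estimator

For a function $f$ on $Z$, define $\mathsf Sf(c,x)=\frac1n\sum_{j=1}^n\ell(x,\bar x_j)f(c,\bar x_j)$.

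**Lemma 7.** *We have $\Gamma\le n$. For all $x,x'\in X$,*
$$|\ell(x,x')|\le\Gamma,\qquad\frac1n\sum_j\ell(x,\bar x_j)^2\le\Gamma,\qquad\|\Lambda^{-1}\phi(x)\|^2\le\frac\Gamma n.$$
*If $f(c,\cdot)=\theta^\top\phi(\cdot)$, then $(f-\mathsf Sf)(c,x)=\theta^\top\Lambda^{-1}\phi(x)$.*

*Proof.* Hadamard's inequality gives $2\gamma_n\le n\ln2$, so $\Gamma\le n$. Put $s_j=\phi(\bar x_j)^\top\Lambda_{j-1}^{-1}\phi(\bar x_j)\in[0,1]$. The greedy choice and $\Lambda\succeq\Lambda_{j-1}$ give
$$\ell(x,x)\le\sum_js_j\le\sum_j\log_2(1+s_j)=\log_2\det\Lambda\le\Gamma.$$
Cauchy–Schwarz then bounds $|\ell(x,x')|$. The other claims follow from $\sum_j\phi(\bar x_j)\phi(\bar x_j)^\top=\Lambda-I\preceq\Lambda$ and $\Lambda^{-2}\preceq\Lambda^{-1}$. ∎

Write $\|f\|_Z=\max_{z\in Z}|f(z)|$. Call round $t$ *regular* if
$$\|f_t\|_Z\le F\qquad\text{and}\qquad\|f_t-\mathsf Sf_t\|_Z\le F\sqrt{\Gamma/n}.$$
In Lemmas 8 and 9 the sequence $(f_t)$ is fixed. We divide rewards and noise by $F$, so that $F=1$ and $\sigma\le1$. The expectation $\mathbb E_t$ conditions on everything before the agents' draws in round $t$, including the current leaders and permutation.

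**Lemma 8.** *In a regular round, for $z=(c,x)$ and $|\lambda|r_cv\le1$,*
$$\mathbb E_t\hat f_t(z)=\mathsf Sf_t(z),\qquad\mathbb E_te^{\lambda(\hat f_t(z)-\mathsf Sf_t(z))}\le e^{\lambda^2r_cv}.$$

*Proof.* The mean follows from the sampling rule. If $y\sim\mathcal N(\mu,\sigma^2)$ with $|\mu|\le1$, and $|\zeta|\le1/3$, then
$$\mathbb Ee^{\zeta y}=e^{\zeta\mu+\zeta^2\sigma^2/2}\le1+\zeta\mu+3\zeta^2.\tag{8}$$
For explorer $b$, take $\zeta=\lambda\mathbf 1\{c_t^b=c\}\ell(x,x_t^b)/(mq_c)$. Since $m\ge B/3$ and $1/q_c\le(3+\ln C)r_c$, we have $\Gamma/(mq_c)\le r_cv/3$. Lemma 7 therefore gives $|\zeta|\le1/3$ and $\mathbb E_t\zeta^2\le\lambda^2r_cv/(3m)$.

Applying (8) conditionally on the explorer's query gives
$$\mathbb E_te^{\zeta y_t^b}\le\exp\big((\lambda\mathsf Sf_t(z)+\lambda^2r_cv)/m\big).$$
Multiply over the $m$ independent explorers. ∎

### A.3 Regret on an interval

In the upper bound proofs we take $Y_t$ to be the best value among the exploiters, which can only increase the regret. If $v\ge2$, the first exploiter alone may be used.

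**Lemma 9.** *Condition on the past before a block and on $(A,A',\pi)$. For every interval of regular rounds within the block and every $z\in Z$,*
$$\mathbb E\sum_t\big(f_t(z)-Y_t\big)\le C\tau.$$
*A block of regular rounds is accurate for $a_s(c)=\max_{x\in X}\sum_tf_t(c,x)$ and $W_s=\sum_tY_t$.*

*Proof.* Put $\varrho=1/(N\eta)$. The choice of $\eta$, together with $v\ge\Gamma/B$ and $\Gamma\le n$, gives
$$\eta\le\tfrac18,\qquad\eta v\le\min\{1,\varrho\},\qquad\sqrt{\Gamma/n}\le\min\{1,\varrho\}.\tag{9}$$

Fix a regular round with current distribution $p_t$. Let $\beta$ and $\mathrm{Var}_t$ be the mean and variance of $f_t$ under $p_t$. For $z'\in Z$, write $u=\eta_{z'}(\mathsf Sf_t(z')-\beta)$ and $u'=\eta_{z'}\eta v$. Then $|u+u'|\le4\eta\le1$. Lemma 8 with $\lambda=\eta_{z'}$ gives
$$\mathbb E_t\Phi\big(\eta_{z'}(\hat f_t(z')-\beta)\big)\le e^{u+u'}-1-u\le u'+(u+u')^2.$$
By (9), $(u+u')/\eta_{z'}$ is within $2\min\{1,\varrho\}$ of $f_t(z')-\beta$. After division by $\eta_{z'}$, the last display is therefore at most
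$$\varrho+2\eta(f_t(z')-\beta)^2+8\eta\varrho\le2\varrho+2\eta(f_t(z')-\beta)^2.$$
The shifts have total mass $1/N$, and $|f_t-\beta|\le2$. So the sum in (3) has expectation at most
$$4\varrho+8\eta/N+2\eta\mathrm{Var}_t\le5\varrho+2\eta\mathrm{Var}_t.$$

Next we absorb the variance. If $v\ge2$, which always holds for $B=2$, then $2\eta\mathrm{Var}_t\le\eta v\le\varrho$, and one exploiter has expected value $\beta$. Otherwise there are two exploiters, with independent values $H,H'\in[-1,1]$, and
$$\mathbb E_tY_t=\beta+\tfrac12\mathbb E_t|H-H'|\ge\beta+\tfrac14\mathbb E_t(H-H')^2=\beta+\tfrac12\mathrm{Var}_t.$$
In both cases $\beta+2\eta\mathrm{Var}_t\le\mathbb E_tY_t+\varrho$.

The left side of (3) has expectation at least $f_t(z)-\beta-2\varrho$. Hence
$$f_t(z)-\mathbb E_tY_t\le\mathbb E_t\big[D(e_z,p_t)-D(e_z,p_{t+1})\big]+8\varrho.$$
Sum over the interval and use (4), where $\ln(1+1/\alpha)\le L$. All rates are at least $\eta/C$, so the total is at most $(2LC+C+8)/\eta\le C\tau$.

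Now let the interval be a whole block, and let $z$ belong to a leader. Both $z$ and the support of the initial $p$ have rate $\eta$. The total is then at most $(2L+1+8)/\eta\le\tau$. This proves (A1).

For (A2), iterate Lemma 8 over the block with $\lambda=\pm\eta_z$:
$$\mathbb E\exp\Big(\pm\eta_z\sum_t(\hat f_t-\mathsf Sf_t)(z)\Big)\le e^{N\eta^2v}\le e.$$
By Markov's inequality, outside an event of probability $2|Z|e^{-L}\le1/C$, each of these sums has absolute value at most $(1+L)/\eta_z$. Replacing $\mathsf Sf_t$ by $f_t$ adds at most $N\varrho=1/\eta$. The error in category $c$ is thus at most $r_c(2+L)/\eta\le r_c\tau$, uniformly over $x$. ∎

We now restore the scale $F$. The next statement makes no assumption on how the rewards change over time.

**Proposition 10.** *Fix a sequence $(f_t)$, an interval $\mathcal I$ of regular rounds and a category $c$. Let $x_t\in X$ be constant on the intersection of $\mathcal I$ with each block. Then*
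$$\mathbb E\sum_{t\in\mathcal I}\big(f_t(c,x_t)-Y_t\big)\le F\tau\Big(241\frac{|\mathcal I|}N+1202\,LC\Big).$$

*Proof.* The interval consists of at most $|\mathcal I|/N$ consecutive whole blocks and at most two partial blocks. By Lemma 9, the whole blocks are accurate and each partial block costs at most $FC\tau$. Apply Theorem 1 and $\ln(3C^2)\le L$. ∎

Since $3+\ln C\le3L$ and $\Gamma/B\le N$, we also have
$$\tau=O\big(L^2(1+\sqrt{N\Gamma/B})\big).\tag{10}$$

### A.4 Proof of Theorem 2

*Step 1: a comparator on the grid.* The derivative bound gives $\mathbb E\sup_x|\partial_jf_t(c,x)|\le a_0b_0$. By convexity of $\mathcal D$,
$$\mathbb E\max_c\Big[\max_{x\in\mathcal D}f_t(c,x)-\max_{x\in X}f_t(c,x)\Big]\le Cda_0b_0h=\frac1N.$$
Also $\mathbb E\|g_1\|_Z\le\sqrt{2\ln(2|Z|)}\le\sqrt{2L}$.

Call block starts and restarts *anchors*, and let $s=s(t)$ be the last anchor up to round $t$. With $\rho=(1-\omega)^{(t-s)/2}$,
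$$f_t=\rho f_s+\sqrt{1-\rho^2}\,g,\qquad1-\rho\le1-\rho^2\le N\omega,$$
where $g$ is a copy of $g_1$ independent of $f_s$.

For the optimal schedule, let $u_t$ be the best grid point for $f_s$ in category $c_s^*$. It is a function of $f_s$, so $\mathbb Eg(u_t)=0$. Since $f_t$ and $f_s$ have the same law,
$$\mathbb E[\max f_t-f_t(u_t)]=\mathbb E[\max f_s-f_s(u_t)]+(1-\rho)\mathbb Ef_s(u_t)\le\frac1N+N\omega\sqrt{2L}.\tag{11}$$

For a general schedule, let $u_t$ be the best grid point for $f_s$ in category $c_t$. Its loss against the best grid point for $f_t$ in that category is at most $2\|f_t-\rho f_s\|_Z$. Hence
$$\mathbb E\big[\max_xf_t(c_t,x)-f_t(u_t)\big]\le\frac1N+2\sqrt{2LN\omega}.\tag{12}$$

Call a round a *break* if it is a restart or the category of $u_t$ changes there. Between breaks, $u_t$ changes only at block starts. For a general schedule, the breaks are its change points. For the optimal schedule, every break is an anchor, and some change point lies after the preceding anchor and no later than this one. In both cases the expected number of breaks is at most $V$.

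*Step 2: irregular rounds.* On $X$, each $f_t(c,\cdot)$ has the law of $\theta^\top\phi$ with $\theta\sim\mathcal N(0,I)$. By Lemma 7, $(f_t-\mathsf Sf_t)(z)$ is centered Gaussian with variance at most $\Gamma/n$. A round is therefore irregular with probability at most $4|Z|e^{-F^2/2}\le e^{-6L}$. By Cauchy–Schwarz,
$$\mathbb E\big[|f_t(u_t)-Y_t|\mathbf 1\{t\text{ irregular}\}\big]\le2\sqrt{|Z|e^{-6L}}\le2/N.$$

*Step 3: summation.* Condition on $(f_t)$, which fixes $(u_t)$. Cut the horizon at the breaks, remove the irregular rounds, and apply Proposition 10 to each remaining interval. The expected number of intervals is at most $V+1+Te^{-6L}$, and $LCe^{-6L}\le1/N$. Consequently
$$\mathbb E\sum_{t=1}^T\big(f_t(u_t)-Y_t\big)\le F\tau\Big(1443\frac TN+1202(V+1)LC\Big)+\frac{2T}N.$$
Add (11) or (12) for each round, and use (10) and $F\le4(1+\sigma)\sqrt L$. ∎

### A.5 Proof of Theorem 3

Let $J=\lfloor\log_2T\rfloor+1$. Run $J$ copies of PB2-Rank with block lengths $1,2,\dots,2^{J-1}$. All use the grid, $L$ and $F$ belonging to $N=T$. Rounding $N$ down to a power of two increases (2) by a factor of at most two, so it suffices to compete with each copy.

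If $B\ge2J$, give each copy $\lfloor B/J\rfloor\ge\max\{2,B/(2J)\}$ agents. The best value in the population is at least that in each team. This costs a factor of at most $\sqrt{2J}$.

If $B<2J$, use two agents to simulate $J$ two-agent copies. In each round, copy $j$ proposes an exploiting point $z_{t,j}$ and an exploring point. The second agent plays one of these $2J$ proposals uniformly at random. A copy multiplies its estimate by $2J$ if its exploring point was played, and uses zero otherwise. The proof of Lemma 8 applies with $q_c/(2J)$ in place of $q_c$, so we run each copy with $2Jv$ in place of $v$. Proposition 10 and Section A.4 then hold for the rewards $f_t(z_{t,j})$, with $\tau$ multiplied by at most $2J$.

The first agent plays $z_{t,j}$ with probability proportional to $\exp(\lambda\sum_{t'<t}\hat g_{t'}(j))$, where $\lambda=1/(6J\sqrt T)$. Here $\hat g_t(j)$ is $2J/F$ times the second agent's observation if copy $j$'s exploiting proposal was selected, and zero otherwise.

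Suppose all rounds are regular. Given the past and the proposals, $\hat g_t(j)$ has mean $f_t(z_{t,j})/F$, and (8) gives
$$\mathbb Ee^{\lambda\hat g_t(j)}\le1+\lambda f_t(z_{t,j})/F+6J\lambda^2.$$
By Jensen's inequality, the expected increase in the logarithm of the total weight is at most $\lambda/F$ times the first agent's expected reward, plus $6J\lambda^2$. Comparing the final total weight with the weight of copy $j$ bounds the expected regret to that copy by
$$F\Big(\frac{\ln J}\lambda+6J\lambda T\Big)=F(6J\ln J+1)\sqrt T.$$
For every $N$, we have $\sqrt T\le(1+T/N)\sqrt N\le\sqrt{2J}\,(C+T/N)\sqrt{N\Gamma/B}$. The event that some round is irregular contributes at most $2T\sqrt{|Z|Te^{-6L}}\le2$. Finally, using two agents in place of $B<2J$ costs a factor of at most $\sqrt J$ in each copy's bound. The overall loss is a factor $O(J^2)$. ∎

### A.6 A testing lemma and the proof of Theorem 4

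**Lemma 11.** *Let $E_1,\dots,E_K$ be disjoint subsets of $[C]\times\mathcal D$. Suppose $f^i$ differs from a function $f^0$ only on $E_i$, and by at most $\Delta_2$. Suppose every point outside $E_i$ is at least $\Delta_1$ below the maximum of $f^i$. Let the reward be $f^i$ for $T_0$ rounds, with $i$ uniform on $[K]$. If $K\ge4B$ and $4T_0B\Delta_2^2\le K\sigma^2$, every algorithm has expected regret at least $T_0\Delta_1/2$.*

*Proof.* Let $n_i$ be the expected number of queries in $E_i$ under $f^0$, so that $\sum_in_i\le T_0B$. The relative entropy of the history under $f^0$ with respect to that under $f^i$ is at most $n_i\Delta_2^2/(2\sigma^2)$. By Pinsker's inequality, the expected number of rounds with a query in $E_i$ under $f^i$ is at most
$$n_i+T_0\sqrt{n_i\Delta_2^2/(4\sigma^2)}.$$
By concavity, the average over $i$ is at most $T_0/4+T_0/4$. Every other round costs at least $\Delta_1$. ∎

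**Proof of Theorem 4.** Take smooth functions $\psi_1,\dots,\psi_M:[0,1]\to[0,1]$ with disjoint supports, maximum one and derivatives $O(M)$. Put $K=CM\ge8$ and $T_0=\lceil T/(V+1)\rceil\le2T/(V+1)$. Define $u$ by $\Pr(\mathcal N(0,1)>u)=1/K$, so that $1\le u\le\sqrt{2\ln K}$. Let
$$k(x,x')=s^2\sum_j\psi_j(x)\psi_j(x'),\qquad s^2=\frac K{64u^2T_0B}\le1.$$
This kernel has rank $M$, so $\gamma_n\le\frac M2\ln(1+n)$. A union bound gives the derivative condition with $a_0=2M$ and $b_0=O(M)$.

Let the categories be independent, and restart every $T_0$ rounds. On each segment, the reward consists of $K$ disjoint bumps with heights $s\theta_i$, where the $\theta_i$ are fresh independent standard normals.

Let $\mathcal E$ be the event that one $\theta_i$ lies in $[u+1/u,\,u+2/u]$ and all the others lie in $[-u,u]$. With $\varphi$ the normal density, the first interval has probability at least
$$\varphi(u+2/u)/u\ge e^{-4}\varphi(u)/u\ge e^{-4}/K.$$
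Hence $\Pr(\mathcal E)\ge e^{-4}(1-2/K)^{K-1}\ge e^{-7}$.

Given $\mathcal E$, the vector $\theta$ can be generated as follows. Draw $\theta^0$ with independent normal coordinates conditioned on $[-u,u]$. Draw a normal $\zeta$ conditioned on $[u+1/u,u+2/u]$. Then replace a uniformly chosen coordinate of $\theta^0$ by $\zeta$.

Conditionally on $\theta^0$, $\zeta$ and the earlier segments, Lemma 11 applies with $\Delta_1=s/u$ and $\Delta_2=4us$. Regret is nonnegative outside $\mathcal E$. Summing over segments gives
$$\mathbb E[R_{TB}]\ge\frac{e^{-7}Ts}{2u}=\frac{e^{-7}T}{16u^2}\sqrt{\frac K{T_0B}},$$
which is the stated lower bound.

For the matching upper bound, use (2) with $N=\lceil T/((V+1)C)\rceil$. The hypotheses give $N\le2T/((V+1)C)$ and $NM/B\ge1$. So (2) is $\tilde O(\sqrt{(V+1)CMT/B})$. ∎

### A.7 Proof of Theorem 5

Put $n_0=\varepsilon^{-2-d/\nu}$ and $N=\lceil n_0/B\rceil$. The definition of $\varepsilon$ gives
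$$(V+1)Cn_0\le TB,\qquad Pn_0\le TB\varepsilon,\tag{13}$$
with equality in at least one of the two. The condition on $B$ gives $\varepsilon<1$, $\varepsilon N\ge1$ and $N\le2n_0/B$. Also $N\le T$.

*Upper bound.* A function of RKHS norm at most one equals $\theta^\top\phi$ on $X$ for some $\|\theta\|\le1$. By Lemma 7, every round is regular for $F=\max\{1,\sigma\}$. Such a function also satisfies
$$|f(x)-f(x')|\le\sqrt{2-2k(x,x')}=O(\|x-x'\|^{1/2}).$$
A grid of radius $T^{-2}$ therefore costs $O(1)$ in total.

Cut the intervals in the definition of $\mathcal F(V,P)$ at the block boundaries. On each piece, compare with the grid point that is best at its first round within the interval's optimal category. In each round this loses at most twice the variation on the piece, plus the grid error. Proposition 10 and (10) give
$$\mathbb E[R_{TB}]\le\tilde O\Big(\big((V+1)C+T/N\big)\big(1+\sqrt{N\Gamma/B}\big)\Big)+2NP.$$
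Here $\Gamma=\tilde O(n_0^{d/(2\nu+d)})=\tilde O(\varepsilon^2n_0)$, so $1+\sqrt{N\Gamma/B}=\tilde O(\varepsilon N)$. By (13), $(V+1)C\le2T/N$ and $NP\le2T\varepsilon$. The regret is thus $\tilde O(T\varepsilon)$. The construction of Section A.5, with this grid and scale, removes the need to know $N$.

*Lower bound.* The Matérn RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$ [21]. So a fixed smooth nonnegative bump, rescaled to width $w\le1$ and height $\Delta$, has norm $O(\Delta w^{-\nu})$.

Let $M=\lceil\varepsilon^{-d/\nu}\rceil\ge4B$. For a small constant $c_1\le\min\{1,\sigma/3\}$, there are $M$ disjointly supported bumps in $[0,1]^d$ with height $\Delta=c_1\varepsilon$ and norm at most one. They satisfy
$$8n_0\Delta^2\le M\sigma^2.\tag{14}$$
We apply Lemma 11 with $f^0=0$ and $\Delta_1=\Delta_2=\Delta$.

Suppose the first inequality in (13) is an equality. Use segments of length $\lceil T/(V+1)\rceil\le2Cn_0/B$, the last possibly shorter. In each, independently place one bump at a uniform position among the $K=CM$ available. The sequence lies in $\mathcal F(V,0)$, and (14) verifies the condition of the lemma.

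Suppose instead that the second is an equality. Use segments of length $N\le2n_0/B$, the last possibly shorter. In each, independently place one of the $K=M$ bumps uniformly in category 1. That category is always optimal, and the total variation is at most $\Delta T/N\le TB\varepsilon/n_0=P$. The sequence lies in $\mathcal F(0,P)$, and (14) again verifies the condition.

In both cases, summing over segments gives expected regret at least $T\Delta/2=\Omega(T\varepsilon)$. ∎
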